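# What sparse concordance-assisted learning estimates and selects

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. (2018) made concordance-assisted learning convex through a weighted hinge loss, and bounded the distance from their lasso estimator to the population minimizer of that loss. We ask whether this minimizer is the prescriptive index. For a linear contrast with independent noise, it has the correct direction at every signal strength if and only if the covariate differences have a linear regression on the index. For continuous i.i.d. covariates, this requires normality or nonzero coefficients of equal size. We then show that a single binary covariate can exclude all other effect modifiers from the entire lasso path, and we find the exact threshold for this. We also determine all directions to which a main effect can move the estimand. Finally, we prove that no convex U-statistic loss of any order is Fisher consistent for concordance under the monotone index model.

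**Keywords:** concordance-assisted learning, optimal treatment regime, Fisher consistency, hinge loss, variable selection.

## 1. Introduction

Patients differ in how much they gain from a treatment. A prescriptive index summarizes these differences by a linear combination of covariates, and a threshold on the index gives a treatment regime. Investigators also read the nonzero coefficients as a list of effect modifiers. Both uses require the estimation method to have the right population target.

Fan et al. (2017) proposed estimating the index by maximizing a concordance function. If the treatment contrast increases with a linear index, that index is a maximizer for any covariate distribution, main effect and noise. Liang et al. (2018) replaced the discontinuous objective by a weighted hinge loss with a lasso penalty. Their method, sparse concordance-assisted learning (SCAL), has an error bound around the population hinge minimizer $\beta^*$, which is assumed to be sparse. They did not relate $\beta^*$ to the true index. Later work considered smoothed concordance (arXiv:2305.01171), unlabeled data (Peng et al., 2026) and orthogonal ranking losses (Arno et al., 2026). We know of no characterization of $\beta^*$ or its support.

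Related results give sufficient conditions or counterexamples. Li and Duan (1989) showed that convex regression criteria recover an index direction under a linear conditional mean condition. Li et al. (2011) used such a condition for support vector machines. The hinge loss can be inconsistent for restricted classes of rules (Kitagawa et al., 2021; Feng et al., 2022) and for bipartite ranking (Gao and Zhou, 2015; Uematsu and Lee, 2017). Calauzènes et al. (2012) and Duchi et al. (2013) ruled out convex surrogates for several ranking criteria with unrestricted scores. Their conclusions do not apply to concordance, for which least squares with unrestricted scores is consistent.

In this paper, we determine when SCAL targets the prescriptive index of a linear contrast. A linear conditional mean turns out to be necessary, although least squares needs no such condition in this model. We show that SCAL can drop true modifiers at every value of the tuning parameter, and that it can select purely prognostic covariates. We then show that no other convex loss recovers the full robustness of concordance, however many patients it compares at a time.

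Section 2 rewrites the SCAL objective. Section 3 states the results, and Section 4 applies them to specific designs. Section 5 concludes. All proofs are in the Appendix.

## 2. Method

We first fix the trial model and review SCAL. We then split its loss into a covariance term and a penalty.

### 2.1 Notation

Let $X\in\mathbb R^p$ be the covariates, with covariance matrix $\Sigma$. The treatment $A\in\{0,1\}$ is assigned with probability $1/2$, independently of $X$. Put $S=2A-1$ and write the outcome as
$$Y=\nu(X)+m(X)+(A-\tfrac12)D(X)+\varepsilon .$$
Here $D$ is the contrast, $\nu$ is the working baseline, and $m$ is the main effect that $\nu$ fails to remove. The weight used by SCAL is
$$w=2S\{Y-\nu(X)\}=D(X)+2S\{m(X)+\varepsilon\}.$$
A prime on a random variable denotes an independent copy. Define
$$Z=X-X',\qquad b=\mathrm{Cov}\{X,D(X)\},\qquad a=E\{(w-w')_+\mid X,X'\}.$$
The vector $e_j$ is the $j$-th unit vector, and $v_-$ is the vector $v$ without its first coordinate.

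### 2.2 Sparse concordance-assisted learning overview

The concordance function is
$$C(\beta)=E\big[\{D(X)-D(X')\}I(\beta^TZ>0)\big].$$
If $D(x)=g(\theta^Tx)$ with $g$ nondecreasing, then $\theta$ attains the upper bound $E\{D(X)-D(X')\}_+$. We call this the monotone index model.

Up to a rescaling of $\lambda$, the SCAL estimator $\hat\beta(\lambda)$ minimizes $L_n(\beta)+\lambda\|\beta\|_1$, where
$$L_n(\beta)=\frac1{n(n-1)}\sum_{i\ne k}(w_i-w_k)_+(1-\beta^TZ_{ik})_+$$
and $Z_{ik}$ is the covariate difference between patients $i$ and $k$. Its target $\beta^*$ minimizes $L(\beta)=E\{a(1-\beta^TZ)_+\}$.

### 2.3 The hinge loss as a range penalty

Exchanging the two patients gives $E(aZ)=\frac12E\{(w-w')Z\}=b$. Since $(1-t)_+=1-t+(t-1)_+$,
$$L(\beta)=L(0)-b^T\beta+\Omega(\beta),\qquad \Omega(\beta)=E\{a(\beta^TZ-1)_+\}.\tag{1}$$
SCAL therefore maximizes the covariance between index and contrast, with a penalty on index differences above one. Noise and main effects cancel from $C$, but they remain in this penalty.

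## 3. The population target

We use the following conditions.

(A1) $E\|X\|^2<\infty$ and $\Sigma$ is nonsingular.

(A2) $D(X)$ and $m(X)$ are square integrable, and $b\neq0$.

(A3) $\varepsilon$ is independent of $(X,A)$ and has mean zero, finite variance and unbounded support.

Under (A1), the requirement $b\neq0$ holds for every nonconstant monotone index contrast. Condition (A3) covers normal errors and gives $a>0$. By dominated convergence,
$$\nabla L(\beta)=-E\{aZ\,I(\beta^TZ<1)\}\quad\text{whenever }P(\beta^TZ=1)=0.\tag{2}$$

When $m$ is constant, the noise $\xi=2S(m+\varepsilon)-2S'(m+\varepsilon')$ is symmetric and independent of $(X,X')$. In that case
$$a=h\{D(X)-D(X')\},\qquad h(u)=E(u+\xi)_+ .$$
The function $h$ is positive, nondecreasing, convex and 1-Lipschitz, and $h(u)-h(-u)=u$.

**Lemma 1:** *Under (A1)–(A3), $L$ has a minimizer, and every minimizer satisfies $b^T\beta^*>0$. The minimizer is unique if $X$ has a positive density on $\mathbb R^p$.*

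**Lemma 2:** *Assume (A1)–(A3), replace $D$ by $sD$, and let $s\downarrow0$. The minimizers of $L$ remain bounded, and each limit point maximizes $b^T\beta$ subject to $\beta^TZ\le1$ almost surely.*

If $X$ has support $[-1,1]^p$, this constraint is $\|\beta\|_1\le1/2$. If one $|b_j|$ is strictly largest, then $\beta^*\to\mathrm{sgn}(b_j)e_j/2$. For weak signals, the hinge loss thus imposes an $L_1$ constraint even when $\lambda=0$.

### 3.1 Covariate distribution

We begin with a linear contrast and a correctly removed main effect.

**Theorem 3:** *Assume (A1) and (A3). Let $m$ be constant, let $\theta^TX$ have a continuous distribution, and let $D(x)=d_0+s\theta^Tx$. The following are equivalent.*

*(i) For every $s>0$, some positive multiple of $\theta$ minimizes $L$.*

*(ii) $E(Z\mid\theta^TZ)=\Sigma\theta\,(\theta^TZ)/(\theta^T\Sigma\theta)$ almost surely.*

The error distribution is fixed in (i), so no error distribution satisfying (A3) can compensate for a failure of (ii). Sufficiency is in the spirit of Li and Duan (1989). The new part is necessity.

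**Corollary 4:** *In Theorem 3, let $X$ have a density.*

*(a) Statement (i) holds for all $\theta\ne0$ if and only if $Z$ is elliptically distributed.*

*(b) If the coordinates of $X$ are i.i.d., then (i) holds if and only if they are normal or all nonzero $|\theta_j|$ are equal.*

### 3.2 Binary covariates

With a binary covariate, the collapse in Lemma 2 can be exact at a positive signal strength. Let $p\ge2$ and $X_1\in\{-1,1\}$, and define
$$\delta(u)=E\{a(u^TZ)_+I(Z_1=2)\}-b^Tu,\qquad \Delta=\min_{\|u\|_2=1}\delta(u).$$

**Theorem 5:** *Assume (A1)–(A3) and $b_1>0$.*

*(a) The vector $e_1/2$ minimizes $L$ if and only if $\Delta\ge0$. It is the only minimizer if $\Delta>0$.*

*(b) Suppose $2b_-/b_1$ is interior to the convex hull of the support of $Z_-$ given $Z_1=2$. If $D$ is replaced by $sD$, then $\Delta>0$ for all small $s>0$.*

*(c) Let $X_1$ be a symmetric sign independent of $X_-\sim N(0,I)$. Let $m$ be constant and $D(x)=d_0+\theta^Tx$, with $r=\|\theta_-\|_2>0$. For $G\sim N(0,1)$, put $H=h(2\theta_1+\sqrt2rG)$ and define $t$ by $E\{HI(G>t)\}=2\theta_1$. Then $\Delta$ has the same sign as*
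$$\Psi=E\{HG\,I(G>t)\}-2\sqrt2\,r .$$
*If $r^2=\kappa\,\theta_1^2\log(1/\theta_1)$ and $\theta_1\downarrow0$, this sign is eventually positive for $\kappa<1$ and eventually negative for $\kappa>1$.*

The condition in (b) is automatic when $X_-$ has full support given $X_1$. Any binary covariate correlated with a sufficiently weak contrast then excludes all of $X_-$. By (c), the retained covariate can explain an arbitrarily small share of the variance of $D$.

Tuning does not remove this effect.

**Theorem 6:** *Assume (A1)–(A3), $\Delta>0$, and $|b_j|<b_1$ for $j\ge2$.*

*(a) Almost surely, for all large $n$ and all $\lambda\ge0$, every solution satisfies $\hat\beta_-(\lambda)=0$.*

*(b) Append $p_n\ge2$ standard normal covariates independent of $(X,A,Y)$, and let $\lambda_n\sqrt{n/\log p_n}\to\infty$. With probability tending to one, every solution for every $\lambda\ge\lambda_n$ satisfies $\hat\beta_-(\lambda)=0$.*

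For $p_n\to\infty$, part (b) covers the order $\sqrt{(\log p_n)^3/n}$ used by Liang et al. (2018).

### 3.3 Main effects

Normal covariates satisfy condition (ii) of Theorem 3. They no longer guarantee the correct direction when part of the main effect remains.

**Theorem 7:** *Assume (A1)–(A3).*

*(a) Let $X\sim N(0,\Sigma)$, let $\varepsilon$ be normal, and let $D(x)=d_0+\theta^Tx$ and $m(x)=\gamma^Tx$, with $\theta$ and $\gamma$ linearly independent. Then*
$$\beta^*=c_1\theta+c_2\gamma,\qquad c_1>0,$$
*and $c_2=0$ if and only if $\gamma^T\Sigma\theta=0$.*

*(b) Let $X$ have a positive density on $\mathbb R^p$, and fix $D$. As $m$ ranges over bounded measurable functions, the set of directions $\beta^*/\|\beta^*\|_2$ is exactly the open hemisphere $\{u:\|u\|_2=1,\ b^Tu>0\}$.*

In (a), every purely prognostic covariate enters $\beta^*$ unless the main effect and contrast are uncorrelated. A sparse optimal rule therefore need not give a sparse $\beta^*$. Part (b) shows that Lemma 1 gives the only general restriction on the direction of $\beta^*$.

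### 3.4 Other convex objectives

We now allow any convex loss. Let $X$ be uniform on a finite set $\mathcal X\subset\mathbb R^2$. For $D:\mathcal X\to(-1,1)$, let $Y$ be binary with
$$P(Y=1\mid X,A)=\tfrac12+(A-\tfrac12)D(X).$$
For independent observations $O_1,\dots,O_N$ of $(X,A,Y)$, consider
$$\mathcal L_D(\beta)=E\,\ell(\beta;O_1,\dots,O_N),\qquad\beta\in\mathbb R^2,$$
where $\ell$ is real valued, bounded below and convex in $\beta$. It may depend arbitrarily on the observations and on $\mathcal X$.

Call $\ell$ *Fisher consistent* if, for every $D$ in the monotone index model, every minimizing sequence $\beta_k$ of $\mathcal L_D$ satisfies $C(\beta_k)\to\max C$.

**Theorem 8:** *There is a set $\mathcal X$ of ten points in the plane for which no such loss, of any order $N$, is Fisher consistent.*

The theorem covers reweighted pairs, data-dependent margins, listwise losses and convex penalties. Its proof uses links with flat pieces.

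## 4. Examples

The statements in this section are consequences of the theorems and involve no simulation.

### 4.1 Low dimension

The low-dimensional experiment of Liang et al. (2018) has i.i.d. uniform covariates and $D(x)=0.884(1-x_1-x_2)$. With the main effect removed, it falls under the equal-coefficient exception in Corollary 4(b). If one coefficient is made slightly larger in magnitude, Lemma 2 shows that $\beta^*$ approaches a coordinate axis as the signal weakens.

Next take the design of Theorem 5(c), with $m=0$, $\varepsilon\sim N(0,1)$ and
$$D(x)=0.1+0.1x_1+0.08x_2+0.06x_3 .$$
Here $\theta_1=r=0.1$ and $h(u)\ge2/\sqrt\pi+u/2$. Thus
$$E\{HI(G>1)\}>1.29\times0.158>0.2,$$
so $t>1$. Since $H$ increases with $G$,
$$\Psi\ge0.2\,E(G\mid G>1)-0.2\sqrt2>0.2(1.52-1.42)>0.$$

By Theorem 6, SCAL eventually excludes $X_2$ and $X_3$ for every $\lambda$, although they explain half the variance of the contrast. More than a quarter of patients have $D(X)<0$. Yet $E(D\mid X_1)\ge0$, so no threshold on the SCAL index improves on treating everyone.

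### 4.2 High dimension

The high-dimensional experiments of Liang et al. (2018) use normal covariates, the other exception in Corollary 4(b). In their Model I, take $\nu$ to be the overall control-arm mean, which is zero. Then
$$\theta=(2,1.8,0,0,0,-1.6,0,\dots)^T,\qquad\gamma=(3,-1,1,0,\dots)^T+\theta/2 .$$
For $\Sigma=I$ we have $\gamma^T\theta=9.1$. Theorem 7(a) gives $\beta_3^*\ne0$, although $X_3$ has no interaction with treatment.

## 5. Conclusion

The SCAL estimand depends on the covariate distribution, the noise and the main effect. It can omit effect modifiers and include purely prognostic covariates even when the contrast is linear. These findings do not contradict an error bound around $\beta^*$, but they limit its interpretation.

In every linear example above, least squares regression of $w$ on $X$ has the correct slope $\Sigma^{-1}b$. For general monotone links, Theorem 8 rules out a convex U-statistic replacement for concordance. It does not cover nonconvex or multi-stage methods, and we have not determined whether it extends to the smaller model of strictly increasing links.

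## Appendix A.

This appendix proves the lemmas and the results of Section 3.1.

**Proof of Lemma 1:** We have $L(\beta)\ge E\{a(-\beta^TZ)_+\}$. The right side is continuous and positively homogeneous. It is positive for $\beta\ne0$, since $a>0$ and $Z$ is symmetric and nondegenerate. Hence $L$ is coercive and has a minimizer.

By (2), $\nabla L(0)=-b\neq0$. Thus $L(\beta^*)<L(0)$, and (1) gives $b^T\beta^*>0$.

For $\beta\ne\tilde\beta$, the functions $\beta^Tz-1$ and $\tilde\beta^Tz-1$ have opposite signs on a nonempty open set. If $X$ has a positive density, this set has positive probability under $Z$, so $L$ is strictly convex. ∎

**Proof of Lemma 2:** Let $a_s$, $\Omega_s$ and a minimizer $\beta_s$ correspond to $sD$. Then $a_0>0$ and
$$|a_s-a_0|\le s|D(X)-D(X')|.\tag{3}$$
Hence $\Omega_s(\beta)\ge c\|\beta\|_2-c'$ for small $s$, with constants $c,c'>0$.

Comparison with $\beta=0$ gives $\Omega_s(\beta_s)\le sb^T\beta_s$. Therefore $\beta_s$ is bounded, and every limit point $\bar\beta$ has $\Omega_0(\bar\beta)=0$. This means $\bar\beta^TZ\le1$ almost surely. Any $\beta$ satisfying the same constraint has $\Omega_s(\beta)=0$, so (1) gives $b^T\beta_s\ge b^T\beta$. ∎

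**Proof of Theorem 3:** Put
$$U=\theta^TZ,\qquad R=Z-\frac{\Sigma\theta}{\theta^T\Sigma\theta}U,\qquad k(v)=\frac{h(-v)}v\quad(v>0).$$
The variable $U$ has no atoms, $\theta^TR=0$ and $E(UR)=0$. The function $k$ decreases continuously from $\infty$ to $0$.

For $\tau>0$, equation (2) and the symmetry of $Z$ give
$$-s^{-1}\nabla L(\theta/\tau)=E\{UZ\,I(0<U\le\tau)\}-E\{k(sU)UZ\,I(U>\tau)\}.$$
Thus $\theta/\tau$ is a minimizer if and only if both of the following hold:
$$E\{U^2I(0<U\le\tau)\}=E\{k(sU)U^2I(U>\tau)\},\tag{4}$$
$$E\{UR\,I(0<U\le\tau)\}=E\{k(sU)UR\,I(U>\tau)\}.\tag{5}$$

Under (ii), both sides of (5) vanish. The left side of (4) minus the right side is continuous in $\tau$, negative near zero and positive for large $\tau$. This proves (i).

Now assume (i). Fix a coordinate $j$ and let
$$\Gamma(\tau)=E\{UR_jI(0<U\le\tau)\}.$$
This function is continuous. Symmetry and $E(UR)=0$ give $\Gamma(0)=\Gamma(\infty)=0$.

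Suppose $\Gamma\not\equiv0$. After changing the sign of $R_j$ if needed, $\Gamma$ has a positive maximum at some $\tau_0\in(0,\infty)$. Both $\{0<U\le\tau_0\}$ and $\{U>\tau_0\}$ then have positive probability. At $\tau_0$, the right side of (4) decreases continuously from $\infty$ to $0$ as $s$ increases. Choose $s$ so that (4) holds at $\tau_0$.

By (i), some $\tau$ satisfies (4) and (5) for this $s$. Subtracting the two instances of (4) shows that $U$ has no mass between $\tau$ and $\tau_0$. Therefore (5) also holds at $\tau_0$.

Write $k(su)=\mu((u,\infty))$ for $u\ge\tau_0$, where $\mu$ is a finite positive measure. By (5) and Fubini's theorem,
$$0<\Gamma(\tau_0)=\int_{(\tau_0,\infty)}\{\Gamma(v)-\Gamma(\tau_0)\}\,\mu(dv)\le0,$$
a contradiction. Hence $\Gamma\equiv0$ for every $j$. This gives $E(R\mid U)=0$ on $\{U>0\}$, and symmetry gives it on $\{U<0\}$. ∎

**Proof of Corollary 4:** Eaton (1986) proved that an integrable vector $V$ is spherical if and only if $E(u^TV\mid v^TV)=0$ for all orthogonal $u,v$ with $v\ne0$. Applying this to $\Sigma^{-1/2}Z$ proves (a).

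For (b), normality implies (ii). If all nonzero $|\theta_j|$ are equal, the corresponding variables $\theta_jZ_j$ are i.i.d. by symmetry. They have equal conditional means given their sum, and (ii) follows.

The converse uses a classical characteristic function argument (Kagan et al., 1973). Let $\psi$ be the log characteristic function of $Z_1$ near zero. The function $\chi(v)=\psi'(v)/v$ is even and tends to $\psi''(0)$ at zero. We have
$$E(iZ_je^{ivU})=\psi'(\theta_jv)\,Ee^{ivU},$$
while (ii) gives $E(Z_j\mid U)=\theta_jU/\|\theta\|_2^2$. Hence, for small $v\ne0$, the value $\chi(\theta_jv)$ is the same for all $j$ with $\theta_j\ne0$.

If two nonzero magnitudes have ratio $\rho<1$, then $\chi(v)=\chi(\rho v)=\chi(\rho^2v)=\cdots=\psi''(0)$ near zero. So $Z_1$ has the moments of a normal law and is normal. By Cramér's theorem, independent summands of a normal variable are normal, so $X_1$ is normal. ∎

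## Appendix B.

This appendix proves the results on variable selection.

**Proof of Theorem 5:** (a) By (1) and dominated convergence, $\delta(u)$ is the directional derivative of $L$ at $e_1/2$. The claim follows from convexity.

(b) Let $\delta_s$ correspond to $sD$. If $b^Tu<0$, then $\delta_s(u)>0$ for every $s>0$. It remains to treat the compact set of unit vectors with $b^Tu\ge0$.

If $u_-=0$, then $u_1>0$, so $u^TZ>0$ on $\{Z_1=2\}$. If $u_-\neq0$, the hull condition gives $u_-^TZ_->2u_-^Tb_-/b_1$ with positive probability on $\{Z_1=2\}$. On that event, $u^TZ>2b^Tu/b_1\ge0$. Thus $\delta_0$ is continuous and positive on the compact set. By (3), $\delta_s\to\delta_0$ uniformly there.

(c) Since $h(u)>u$, we have $EH>2\theta_1$, so $t$ is well defined. Also $b=\theta$ and $P(Z_1=2)=1/4$. Take $G=\theta_-^TZ_-/(\sqrt2r)$, so that $a=H$ on $\{Z_1=2\}$.

On this event write $u^TZ=\alpha_1+\alpha_2G+V$, where $V$ is centered normal, possibly zero, and independent of $G$. Then
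$$4\delta(u)=E\{H(\alpha_1+\alpha_2G+V)_+\}-2\theta_1\alpha_1-2\sqrt2r\alpha_2 .$$
By Jensen's inequality, removing a nonzero $V$ strictly decreases this expression. It therefore suffices to consider $V=0$ and $(\alpha_1,\alpha_2)\ne0$.

If $\alpha_2>0$, the bound $y_+\ge yI(G>t)$ gives $4\delta(u)\ge\alpha_2\Psi$, with equality when $\alpha_1=-t\alpha_2$.

If $\alpha_2\le0$, put $\eta=2\theta_1/EH\in(0,1)$. Since $y_+>\eta y$ for $y\ne0$,
$$4\delta(u)>\alpha_2\{\eta E(HG)-2\sqrt2r\}\ge0 .$$
Here we used $E(HG)\le\sqrt2r$, which holds because $h$ is 1-Lipschitz. So $\Delta$ and $\Psi$ have the same sign.

In the stated limit $r\to0$. On $\{G>0\}$,
$$h(0)\le H\le h(0)+2\theta_1+\sqrt2rG .$$
The equation for $t$ and the normal tail estimate give $t\to\infty$ and $t^2\sim2\log(1/\theta_1)$. The same bounds give $E\{H(G-t)I(G>t)\}=O(\theta_1)$. Therefore
$$\Psi=2\sqrt2\,\theta_1\sqrt{\log(1/\theta_1)}\,\{1-\sqrt\kappa+o(1)\}.\qquad∎$$

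**Proof of Theorem 6:** We construct a dual certificate, as is standard for the lasso (Wainwright, 2009). For an array $J$ with entries in $[0,1]$, let
$$B(J)=\frac1{n(n-1)}\sum_{i\ne k}(w_i-w_k)_+J_{ik}Z_{ik},\qquad\hat b=B(\mathbf 1).$$
Identity (1) holds for $L_n$, with $\hat b$ in place of $b$ and the sample average in $\Omega$.

(a) The directional derivative of $L_n$ at $e_1/2$ is a U-statistic with mean $\delta(u)$. Its Lipschitz constant in $u$ is bounded by another integrable U-statistic. The strong law therefore gives uniform almost sure convergence on the unit sphere. Eventually $e_1/2$ is the unique minimizer of $L_n$, and $|\hat b_j|<\hat b_1$ for $j\ge2$. This settles $\lambda=0$.

The subgradient condition at $e_1/2$ supplies an array $J$ with $B(J)=\hat b$, supported on pairs whose first covariate difference is 2. For $\lambda>0$, define
$$\eta=\min(\lambda/\hat b_1,1),\qquad g=-\hat b+(1-\eta)B(J).$$
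Let $\beta_\lambda=e_1/2$ if $\eta<1$, and $\beta_\lambda=0$ otherwise. Then $g=-\eta\hat b$ is a subgradient of $L_n$ at $\beta_\lambda$. It satisfies $|g_1|\le\lambda$, $|g_j|<\lambda$ for $j\ge2$, and $g^T\beta_\lambda+\lambda\|\beta_\lambda\|_1=0$.

The penalized objective at any $\beta$ thus exceeds its value at $\beta_\lambda$ by at least
$$g^T\beta+\lambda\|\beta\|_1\ge\sum_{j\ge2}(\lambda-|g_j|)|\beta_j| .\tag{6}$$
Every minimizer therefore has $\beta_-=0$.

(b) Keep the array $J$ computed from the original covariates. The formula $g=-B(\mathbf 1)+(1-\eta)B(J)$ still gives a subgradient after the new covariates are appended.

Given the original data, each new coordinate of $B(J)$ or $B(\mathbf 1)$ is centered normal. By the Cauchy–Schwarz inequality, its variance is at most
$$\frac1{n^2(n-1)}\sum_{i\ne k}(w_i-w_k)^2=O_p(n^{-1}).$$
The largest new $|g_j|$ is therefore $O_p(\sqrt{\log p_n/n})$, uniformly in $\lambda$. With probability tending to one it is below $\lambda_n$, and (6) applies. ∎

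**Proof of Theorem 7:** (a) Condition on $(S,S')$. Then $w-w'$ is a linear function of $Z$ plus independent centered normal noise.

If $S=S'=\pm1$, the slope is $\theta\pm2\gamma$ and the noise variance is $8\,\mathrm{Var}(\varepsilon)$. If $S\ne S'$, the slope is $\theta$, because $X+X'$ is independent of $Z$. Let $P_+$, $P_-$ and $P_0$ be the conditional probabilities of $\{w>w',\ \beta^TZ<1\}$ in these three cases.

For $\beta\ne0$, Gaussian integration by parts in (2) gives
$$-(2\Sigma)^{-1}\nabla L(\beta)=\Big(\frac{P_0}2+\frac{P_++P_-}4\Big)\theta+\frac{P_+-P_-}2\gamma-c\beta.\tag{7}$$
Here $c>0$ is the density of $\beta^TZ$ at 1 times $E\{(w-w')_+\mid\beta^TZ=1\}$. This proves the representation, with $c_2=0$ exactly when $P_+=P_-$ at $\beta^*$.

Let $\beta$ be a positive multiple of $\theta$. Write $2\gamma=\alpha\theta+\gamma_\perp$ with $\gamma_\perp^T\Sigma\theta=0$. Given $S=S'=\pm1$, the correlation between $w-w'$ and $\beta^TZ$ is
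$$\frac{1\pm\alpha}{\sqrt{(1\pm\alpha)^2+v}},\qquad v=\frac{\gamma_\perp^T\Sigma\gamma_\perp+4\,\mathrm{Var}(\varepsilon)}{\theta^T\Sigma\theta}>0 .$$
For standard bivariate normal variables, $P(G_1>0,\ G_2<y)$ strictly decreases with the correlation. Hence $P_+=P_-$ on this ray if and only if $\alpha=0$.

If $c_2=0$, then $\beta^*$ lies on the ray, so $\alpha=0$. Conversely, let $\alpha=0$. By (7), the gradient on the ray is parallel to $\Sigma\theta$. Since $L$ is coercive and $b^T\theta>0$, it has a minimum along the open ray, where this gradient must vanish. Uniqueness gives $c_2=0$.

(b) Lemma 1 gives one inclusion. For the other we place a large main effect on a rare, remote set. This use of high-leverage points is related to the construction of Long and Servedio (2010).

Let $L^0$ and $w^0$ correspond to $m=0$, and fix a unit vector $u$ with $b^Tu>0$. As $\tau\downarrow0$, $\nabla L^0(\tau u)\to-b$. We can thus fix $\beta=\tau u$ such that $c=-\nabla L^0(\beta)$ satisfies $\beta^Tc>0$.

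Choose a closed ball $\mathcal N$ centered at $c$ inside $\{v:\beta^Tv>0\}$. For $v\in\mathcal N$ and $M>0$, let $Q$ be the unit ball centered at $Mv$, and set
$$m(x)=\frac{I(x\in Q)}{M\,P(X\in Q)} .$$
Call the resulting objective $L^v$. Put $V=w^0-(w^0)'$ and $y=2Sm(X)-2S'm(X')$. We have
$$|(V+y)_+-V_+-y_+|\le|V|\,I(X\in Q\text{ or }X'\in Q).$$
Since $|V|\,\|Z\|$ is integrable, uniformly in $v\in\mathcal N$ as $M\to\infty$,
$$\nabla L^v(\beta)=-c-E\{y_+Z\,I(\beta^TZ<1)\}+o(1).$$

When exactly one patient lies in $Q$, $E(y_+\mid X,X')=1/\{MP(X\in Q)\}$. The expectation above has three parts.

- If only $X\in Q$, then $\|Z/M-v\|\le(1+\|X'\|)/M$. The indicator tends to zero, and so does this part.
- If only $X'\in Q$, then $\|Z/M+v\|\le(1+\|X\|)/M$. The indicator tends to one, and this part tends to $-v$.
- If both lie in $Q$, then $\|Z\|\le2$, and this part has norm at most $8/M$.

Thus $\nabla L^v(\beta)\to v-c$ uniformly on $\mathcal N$. For fixed $M$, the gradient is continuous in $v$ by dominated convergence. For large $M$, the map $v\mapsto v-\nabla L^v(\beta)$ sends $\mathcal N$ into itself. Brouwer's theorem gives $v$ with $\nabla L^v(\beta)=0$. By uniqueness, $\beta^*=\tau u$. ∎

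## Appendix C.

**Proof of Theorem 8:** The proof uses connectedness of sets of minimizers, an idea also used by Calauzènes et al. (2012).

*The design.* Let $\mathcal X$ consist of five rows, with row $j$ containing the two points $(c_j\pm2,\,y_j)$, where
$$(c_0,\dots,c_4)=(0,-1,-1,0,0),\qquad(y_0,\dots,y_4)=(0,2,4,6,7).$$
For $D$ in the model, the maximizers of $C$ form the cone
$$K(D)=\{\beta:\ \beta^T(x-\tilde x)>0\text{ whenever }D(x)>D(\tilde x)\}.$$
Let $D_k$ equal $1/2$ on rows $j\ge k$ and zero elsewhere. Checking the pairs across each cut shows that $K(D_k)$ consists of the vectors with $\beta_2>0$ and $\beta_1/\beta_2$ in the following interval.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Interval | $(-\frac23,\frac25)$ | $(-\frac12,\frac12)$ | $(-\frac25,\frac23)$ | $(-\frac14,\frac14)$ |

Suppose $\ell$ is Fisher consistent. We may assume $\ell\ge0$. Each $\mathcal L_D$ is a combination of the same finitely many convex functions $\ell(\cdot\,;o)$, with positive weights that are continuous in $D$.

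*Coercivity.* If some $\mathcal L_D$ is not coercive, it is nonincreasing in some direction $u\ne0$. Every $\ell(\cdot\,;o)$ is then bounded above along half-lines in that direction, and hence nonincreasing along them.

Take the contrast $-\epsilon u^Tx$ for small $\epsilon>0$. Adding large multiples of $u$ to a minimizing sequence produces a minimizing sequence outside the cone of this contrast. Since $C$ takes finitely many values, this contradicts consistency.

Therefore $F(D)=\arg\min\mathcal L_D$ is nonempty, compact and convex, and $F(D)\subset K(D)$ for $D$ in the model. Write ri for relative interior. We need three facts.

(F1) If $D^{(n)}\to D$ in $(-1,1)^{\mathcal X}$ and $\beta^{(n)}\in F(D^{(n)})$, then a subsequence of $\beta^{(n)}$ converges to a point of $F(D)$. Indeed, $\mathcal L_{D^{(n)}}\to\mathcal L_D$ locally uniformly, and eventually $\mathcal L_{D^{(n)}}\ge\mathcal L_D/2$.

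(F2) If $F(\tilde D)$ meets $\mathrm{ri}\,F(D)$, then $F(D)\subset F(\tilde D)$. Since $\mathcal L_D$ is constant on $F(D)$, each $\ell(\cdot\,;o)$ is affine there. So $\mathcal L_{\tilde D}$ is affine there and has a relative interior minimum, which makes it constant.

(F3) If $\theta\in K(D)$, then some $\beta\in F(D)$ has $\beta^T(x-\tilde x)\ge0$ whenever $\theta^T(x-\tilde x)>0$. To see this, note that $D(x)+\epsilon\theta^Tx$ is strictly increasing in $\theta^Tx$. Apply consistency to it, let $\epsilon\downarrow0$, and use (F1).

*Strictly ordered rows.* Let $\mathcal D$ be the convex set of contrasts that are constant on rows and strictly increasing in height. For $D\in\mathcal D$, we have $K(D)=K(D_4)$. Apply (F3) with $\theta=(\pm\frac15,1)$ to two points in one row. It follows that $F(D)$ has points with $\beta_1\ge0$ and with $\beta_1\le0$, so it meets the line $\Lambda=\{\beta_1=0\}$.

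Put $\mathcal G=\bigcup_{D\in\mathcal D}F(D)\cap\Lambda$. If $z\in\Lambda\setminus\mathcal G$, each interval $F(D)\cap\Lambda$ lies entirely above or entirely below $z$. By (F1), these alternatives define two relatively closed subsets that partition $\mathcal D$. Since $\mathcal D$ is connected, all of $\mathcal G$ lies on one side of $z$.

*Three step contrasts.* For $k=1,2,3$, put $F_k=F(D_k)$. Apply (F3) with $\theta=(\pm\frac13,1)$ to the differences $(\pm4,-1)$ between rows 3 and 4. This shows that $F_k$ has points with $\beta_1/\beta_2\ge1/4$ and with $\beta_1/\beta_2\le-1/4$.

In particular, we can choose $z_k\in\Lambda\cap\mathrm{ri}\,F_k$. Also $F_k\not\subset F(D)$ for every $D\in\mathcal D$, so (F2) gives $z_k\notin\mathcal G$.

For distinct $j,k\in\{1,2,3\}$, the table supplies $\theta\in K(D_j)$ outside the closure of $K(D_k)$. This $\theta$ strictly reverses a pair ordered by $D_k$. By (F3), $F_j\not\subset K(D_k)$, so $F_j\not\subset F_k$. Now (F2) gives
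$$z_j\notin F_k\qquad(j\ne k).\tag{8}$$

The three points $z_k$ are thus distinct, and two of them lie on the same side of $\mathcal G$. Label these two so that $z_j$ lies between $\mathcal G$ and $z_k$. Since $D_k$ is a limit of members of $\mathcal D$, (F1) shows that $F_k$ meets the closure of $\mathcal G$. It also contains $z_k$. By convexity it contains $z_j$, contradicting (8). ∎
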